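\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for\\ Fixed-Point Delayed Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

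\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Pankoon, Nimana and Cho for their delayed subgradient method, which minimizes a convex function over the fixed point set of a firmly nonexpansive operator. Feasibility follows by examining the cluster point farthest from that set. Optimality follows by regarding a stale subgradient as an approximate subgradient at the new iterate. The conclusion is stronger than the original one: under the same hypotheses, every cluster point is optimal. We also recover the estimate for the best-achieved function values, in a sharper form, and the convergence of the inexact and distributed methods.

\vspace{0.1cm}
\textbf{Key words:} Cluster Point, Convex Optimization, Delay, Fixed Point, Subgradient Method.

\textbf{MSC Classification:} 47H09; 47J25; 65K05; 90C25.
\end{abstract}

\section{Introduction}

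This paper concerns the {\it convex minimization problem with a fixed-point constraint}
\begin{equation}\label{pb}
\begin{array}{ll}
\textrm{minimize} & f(\xv)\\
\textrm{subject to} & \xv\in\fix(T):=\{\xv\in\R^d:T\xv=\xv\}.
\end{array}
\end{equation}
Here $f:\R^d\to\R$ is convex and $T:\R^d\to\R^d$ is firmly nonexpansive. We write $f^*$ for the optimal value and $\Sol$ for the solution set, which is assumed to be nonempty.

In 2001, Yamada \cite{Y-01} treated smooth, strongly convex objectives by the {\it hybrid steepest descent method}, in which an application of $T$ is followed by a gradient step. In 2016, Iiduka \cite{I-16} analyzed subgradient methods of the same type. In 2026, Pankoon, Nimana and Cho \cite{PNC-26} allowed the subgradient to be out of date. Their {\it fixed-point delayed subgradient method} (FDSM, for short) is
\begin{equation}\label{fdsm}
\xv_{n+1}=T\xv_n-\alpha_n\gv_n,\qquad \gv_n\in\partial f(T\xv_{n-\tau_n}).
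\end{equation}
Their main theorem \cite[Theorem 3.10]{PNC-26} states that, if the delays $\tau_n$ and the iterates are bounded, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then some subsequence of the iterates converges to a point of $\Sol$. For strictly convex $f$, the whole sequence converges \cite[Corollary 3.11]{PNC-26}.

Their proof, the only one for \eqref{fdsm} that we know of, follows the pattern of \cite[Theorem 3.2]{I-16}. It builds a Lyapunov function from $\|\xv_n-\xv^*\|^2$ and a weighted sum of $\tau+1$ past squared increments, where $\tau$ bounds the delays. It then distinguishes whether or not this function is eventually nonincreasing, using a lemma of Maing\'e \cite{M-08} in the second case. Feasibility and optimality are proved in each case, and the corollary goes through both cases again.

On the other hand, methods without delay have often been analyzed by proving feasibility first and optimality afterwards. The closest result is that of Helou Neto and De Pierro \cite[Proposition 2.1 and Theorem 2.5]{HD-09}, restated in \cite[Section 2]{OHC-16}. It gives $\dist(\xv_n,\Sol)\to0$ for an abstract two-step scheme, provided that $\Sol$ is bounded and the feasibility step satisfies a uniform decrease condition. For fixed-point constraints, Yamada and Ogura \cite{YO-04} and Cegielski, Gibali, Reich and Zalas \cite{CGRZ-13} obtain feasibility from the modulus of a {\it quasi-shrinking operator} and a lemma on perturbed scalar recursions.
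\vskip 2mm

In this paper, we follow that order and prove the theorem of \cite{PNC-26} from two observations.
\begin{enumerate}
\item[(1)] Every cluster point is the image under $T$ of a cluster point. Since $T$ moves infeasible points strictly closer to $\fix(T)$, the farthest cluster point is feasible, and hence all of them are. In particular, the steps of the iteration tend to zero.
\item[(2)] The stale subgradient $\gv_n$ is then an $e_n$-subgradient at the {\it new} iterate $\xv_{n+1}$, with $e_n\to0$. So each late step either lands near $\Sol$ or lowers the squared distance to $\Sol$ by a fixed multiple of $\alpha_n$.
\end{enumerate}
The delay plays no part in (1) and costs one triangle inequality in (2). We need no Lyapunov function with memory, no monotonicity cases and no index lemma. Nor do we need a decrease modulus for $T$ or the boundedness of $\Sol$. The outcome is $\dist(\xv_n,\Sol)\to0$, which contains both the theorem and its corollary.

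The individual tools are classical, and our contribution is their combination. Observation (1) is an argument in the style of LaSalle's invariance principle \cite{L-76}. Moving a subgradient to another point is the transportation formula \cite[Chapter XI]{HL-93}, and delays were treated as subgradient errors by Nedi\'c, Bertsekas and Borkar \cite{NBB-01}. Expanding the square at the new iterate is customary for proximal methods, and the alternative in (2) comes from the classical analysis of the subgradient method \cite[Chapter 2]{S-85}. All these steps are proved below.
\vskip 1mm

Section \ref{prelim} collects three elementary facts. Section \ref{main} treats the FDSM, first its function values and then its iterates; the two subsections are independent, and the main result is Theorem \ref{thm:con}. Sections \ref{inexact} and \ref{distributed} deal with the inexact and distributed versions, and Section \ref{conclusion} concludes.

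\section{Preliminaries}\label{prelim}

We work in the Euclidean space $\R^d$, and put $\N_0:=\{0,1,2,\ldots\}$ and $\dist(\xv,X):=\inf_{\zv\in X}\|\xv-\zv\|$. A {\it cluster point} of a sequence is the limit of a subsequence. An operator $T:\R^d\to\R^d$ is {\it firmly nonexpansive} if
$$
\|T\xv-T\yv\|^2\le\langle T\xv-T\yv,\xv-\yv\rangle,\quad\forall\xv,\yv\in\R^d.
$$
By the Cauchy--Schwarz inequality, such an operator is $1$-Lipschitz.

\begin{fact}\label{F:fne}
Let $T$ be firmly nonexpansive. Then $\fix(T)$ is closed and convex, and
\begin{equation}\label{fne}
\|T\xv-\zv\|^2\le\|\xv-\zv\|^2-\|\xv-T\xv\|^2,\quad\forall\xv\in\R^d,\ \zv\in\fix(T).
\end{equation}
\end{fact}

Indeed, \eqref{fne} follows by expanding $\|(\xv-\zv)-(T\xv-\zv)\|^2$. The inequality is affine in $\zv$, and for $\xv=\zv$ it forces $T\zv=\zv$. Thus $\fix(T)$ is the solution set of a family of affine inequalities.
\vskip 2mm

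A convex function $f:\R^d\to\R$ is continuous and has a subgradient at every point \cite[Corollary 10.1.1 and Theorem 23.4]{R-70}. These are the only results that we quote without proof. For $\varepsilon\ge0$, the {\it $\varepsilon$-subgradients} of $f$ at $\xv$ form the set
$$
\partial_\varepsilon f(\xv):=\{\gv\in\R^d:\langle\gv,\zv-\xv\rangle\le f(\zv)-f(\xv)+\varepsilon,\ \forall\zv\in\R^d\},
$$
and $\partial f:=\partial_0f$. Taking $\zv=\xv+\gv/\|\gv\|$ for $\gv\ne0$ and using the continuity of $f$ gives the next fact.

\begin{fact}\label{F:bdd}
If $X\subset\R^d$ is bounded and $\varepsilon\ge0$, then $\bigcup_{\xv\in X}\partial_\varepsilon f(\xv)$ is bounded.
\end{fact}

\begin{fact}\label{F:move}
Let $\gv\in\partial_\varepsilon f(\uv)$ with $\|\gv\|\le C$, and let $f$ have a subgradient of norm at most $C$ at $\yv$. Then $\gv\in\partial_ef(\yv)$ with $e:=\varepsilon+2C\|\yv-\uv\|$.
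\end{fact}

Indeed, the subgradient at $\yv$ gives $f(\uv)\ge f(\yv)-C\|\yv-\uv\|$, so that, for every $\zv$,
$$
\langle\gv,\zv-\yv\rangle\le f(\zv)-f(\uv)+\varepsilon+C\|\yv-\uv\|\le f(\zv)-f(\yv)+e.
$$

\section{The FDSM and Convergence Results}\label{main}

We first fix the setting, which is that of \cite[Section 3]{PNC-26}.

\begin{assumption}\label{A:tau}
The delays $\tau_n$ belong to $\{0,\ldots,\tau\}$ for some $\tau\in\N_0$.
\end{assumption}

\begin{algorithm}[H]
\textbf{Initialization}: Choose step sizes $\alpha_n>0$ and a point $\xv_0=\xv_{-1}=\cdots=\xv_{-\tau}\in\R^d$.

\textbf{Iterative Step}: For $n\in\N_0$, take $\gv_n\in\partial f(T\xv_{n-\tau_n})$ and set $\xv_{n+1}:=T\xv_n-\alpha_n\gv_n$.
\caption{\bf The FDSM of \cite{PNC-26}}
\end{algorithm}
\vskip 2mm

Denote the distance travelled during iteration $n$ by
$$
\ell_n:=\|\xv_n-T\xv_n\|+\|T\xv_n-\xv_{n+1}\|,
$$
and put $\ell_n:=0$ for $n<0$. Let $k:=\max\{n-\tau_n,0\}$. The triangle inequality along the path $T\xv_k,\xv_{k+1},T\xv_{k+1},\ldots,\xv_{n+1}$ gives
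\begin{equation}\label{path}
\|\xv_{n+1}-T\xv_{n-\tau_n}\|\le\sum_{i=0}^\tau\ell_{n-i}.
\end{equation}
Fact \ref{F:move} will let us rewrite the FDSM in the delay-free form
\begin{equation}\label{form}
\xv_{n+1}=T\xv_n-\alpha_n\gv_n,\qquad\alpha_n>0,\qquad\gv_n\in\partial_{e_n}f(\xv_{n+1}).
\end{equation}
For this form, the basic inequality is a single expansion.

\begin{lemma}\label{L:key}
If \eqref{form} holds, then, for every $\xv^*\in\Sol$,
$$
\|\xv_{n+1}-\xv^*\|^2\le\|\xv_n-\xv^*\|^2-\tfrac12\ell_n^2-2\alpha_n\big(f(\xv_{n+1})-f^*-e_n\big).
$$
\end{lemma}

\begin{proof}
Since $T\xv_n-\xv_{n+1}=\alpha_n\gv_n$, we have
$$
\|\xv_{n+1}-\xv^*\|^2=\|T\xv_n-\xv^*\|^2-\|T\xv_n-\xv_{n+1}\|^2+2\alpha_n\langle\gv_n,\xv^*-\xv_{n+1}\rangle.
$$
The inner product is at most $f^*-f(\xv_{n+1})+e_n$. Apply \eqref{fne} to the first term on the right, and use $s^2+t^2\ge\frac12(s+t)^2$.
\end{proof}

\subsection{Convergence for the Best-Achieved Function Values}

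Here the iterates may be unbounded. We use only the following bound, which is supplied by \cite[Assumption 3.4]{PNC-26}.

\begin{assumption}\label{A:sg}
There is $C>0$ such that, for every $n\in\N_0$, we have $\|\gv_n\|\le C$ and $f$ has a subgradient of norm at most $C$ at $\xv_n$.
\end{assumption}

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{A:tau} and \ref{A:sg}, the FDSM with arbitrary positive step sizes satisfies, for all $N\in\N_0$ and $\xv^*\in\Sol$,
$$
\min_{0\le n\le N}f(\xv_{n+1})-f^*\le\frac{\|\xv_0-\xv^*\|^2+8(\tau+1)^2C^2\sum_{n=0}^N\alpha_n^2}{2\sum_{n=0}^N\alpha_n}.
$$
\end{theorem}

\begin{proof}
By Fact \ref{F:move} and \eqref{path}, relation \eqref{form} holds with $e_n=2C\sum_{i=0}^\tau\ell_{n-i}$. Young's inequality gives
$$
4C\alpha_n\ell_{n-i}\le\frac{\ell_{n-i}^2}{2(\tau+1)}+8(\tau+1)C^2\alpha_n^2.
$$
We sum over $0\le i\le\tau$ and $0\le n\le N$. Each $\ell_k^2$ occurs at most $\tau+1$ times, so
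$$
\sum_{n=0}^N2\alpha_ne_n\le\frac12\sum_{n=0}^N\ell_n^2+8(\tau+1)^2C^2\sum_{n=0}^N\alpha_n^2.
$$
When Lemma \ref{L:key} is summed over $n$, the terms $\ell_n^2$ therefore cancel, leaving
$$
2\sum_{n=0}^N\alpha_n\big(f(\xv_{n+1})-f^*\big)\le\|\xv_0-\xv^*\|^2+8(\tau+1)^2C^2\sum_{n=0}^N\alpha_n^2.
$$
Dividing by $2\sum_{n=0}^N\alpha_n$ gives the claim.
\end{proof}

\begin{remark}
In \cite[Theorem 3.5]{PNC-26}, the step sizes are nonincreasing with $(3+2(\tau+1)^2)\alpha_0^a<8$ for some $a\in(0,1)$, and the numerator is $\|\xv_0-\xv^*\|^2+C^2\sum_{n=0}^N(2\alpha_n^2+40\alpha_n^{2-a})$. Those conditions give $8(\tau+1)^2\alpha_n^2\le32\alpha_n^{2-a}$, so Theorem \ref{thm:rate} implies that result.
\end{remark}

\subsection{Convergence of the Generated Sequence}

The two lemmas below make precise the two observations of the introduction. Neither of them involves a delay.

\begin{lemma}\label{L:feas}
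Let $\{\xv_n\}_{n=0}^\infty$ be a bounded sequence with $\xv_{n+1}-T\xv_n\to0$. Then all its cluster points lie in $\fix(T)$, and $\xv_n-T\xv_n\to0$.
\end{lemma}

\begin{proof}
The cluster points form a nonempty compact set $\Omega$. Choose $\wv\in\Omega$ farthest from $\fix(T)$, and indices $n_k\to\infty$ such that $\xv_{n_k+1}\to\wv$ and $\xv_{n_k}$ converges, say to $\vv\in\Omega$. Then $\wv=T\vv$. Inequality \eqref{fne}, with $\zv$ the fixed point nearest to $\vv$, gives
$$
\dist(\wv,\fix(T))^2\le\dist(\vv,\fix(T))^2-\|\vv-\wv\|^2.
$$
The choice of $\wv$ forces $\vv=\wv$. Hence $\wv=T\wv$ and, since $\wv$ is farthest, $\Omega\subset\fix(T)$. Finally, every cluster point of the bounded sequence $\{\xv_n-T\xv_n\}_{n=0}^\infty$ equals $\uv-T\uv=0$ for some $\uv\in\Omega$.
\end{proof}

\begin{lemma}\label{L:opt}
Let $\{\xv_n\}_{n=0}^\infty$ be a bounded sequence whose cluster points lie in $\fix(T)$. If \eqref{form} holds with $e_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$, then $\dist(\xv_n,\Sol)\to0$.
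\end{lemma}

\begin{proof}
Put $D_n:=\dist(\xv_n,\Sol)^2$ and $h_n:=f(\xv_{n+1})-f^*-e_n$. Taking the infimum over $\xv^*\in\Sol$ in Lemma \ref{L:key} gives $D_{n+1}\le D_n-2\alpha_nh_n$.

Fix $\eta>0$. There are $\delta>0$ and $n_0$ such that $h_n\ge\delta$ whenever $n\ge n_0$ and $D_{n+1}>\eta$. Otherwise, we could find $n_k\to\infty$ with $h_{n_k}<1/k$ and $D_{n_k+1}>\eta$. A cluster point $\wv$ of $\{\xv_{n_k+1}\}$ would then satisfy $\wv\in\fix(T)$, $f(\wv)\le f^*$ and $\dist(\wv,\Sol)^2\ge\eta$, which is impossible.

Thus $D_{n+1}\le\max\{\eta,D_n-2\delta\alpha_n\}$ for all $n\ge n_0$ and, by induction,
$$
D_{n+1}\le\max\Big\{\eta,\ D_{n_0}-2\delta\sum_{i=n_0}^n\alpha_i\Big\}.
$$
The series diverges, so $D_{n+1}\le\eta$ for all large $n$.
\end{proof}

We can now prove \cite[Theorem 3.10]{PNC-26}, with the same hypotheses and a stronger conclusion.

\begin{theorem}\label{thm:con}
Let the FDSM generate a bounded sequence $\{\xv_n\}_{n=0}^\infty$. Suppose that Assumption \ref{A:tau} holds, $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$. Then $\dist(\xv_n,\Sol)\to0$. In particular, every cluster point is optimal, and some subsequence converges to a point of $\Sol$.
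\end{theorem}

\begin{proof}
By Fact \ref{F:bdd}, one constant $C$ bounds all subgradients of $f$ at all the points $\xv_n$ and $T\xv_n$. Hence $\|\xv_{n+1}-T\xv_n\|\le C\alpha_n\to0$. By Lemma \ref{L:feas}, the cluster points lie in $\fix(T)$ and $\ell_n\to0$. By Fact \ref{F:move}, relation \eqref{form} holds with $e_n=2C\|\xv_{n+1}-T\xv_{n-\tau_n}\|$, and $e_n\to0$ by \eqref{path}. Lemma \ref{L:opt} now gives $\dist(\xv_n,\Sol)\to0$. The remaining claims hold because $\Sol$ is closed and the sequence is bounded.
\end{proof}

\begin{corollary}\label{cor}
If, in addition, $f$ is strictly convex, then $\{\xv_n\}_{n=0}^\infty$ converges to the unique solution of \eqref{pb}.
\end{corollary}

\begin{proof}
Since $\fix(T)$ is convex, $\Sol$ is a single point.
\end{proof}

\section{Inexact Version}\label{inexact}

The inexact method of \cite[Section 4]{PNC-26} is
\begin{equation}\label{fdasm}
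\xv_{n+1}=T\xv_n-\alpha_n\gv_n,\qquad\gv_n\in\partial_{\varepsilon_{n-\tau_n}}f(T\xv_{n-\tau_n}),
\end{equation}
with tolerances $\varepsilon_n\ge0$ for $n\ge-\tau$. The next result contains \cite[Theorem 4.6]{PNC-26}.

\begin{theorem}
If $\varepsilon_n\to0$, then Theorem \ref{thm:con} and Corollary \ref{cor} hold for the method \eqref{fdasm}.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{thm:con}, obtain $C$ from Fact \ref{F:bdd} with $\varepsilon=\sup_n\varepsilon_n$. Fact \ref{F:move} then gives \eqref{form} with $e_n=\varepsilon_{n-\tau_n}+2C\|\xv_{n+1}-T\xv_{n-\tau_n}\|$, which again tends to zero. The rest is unchanged.
\end{proof}

\section{Distributed Version}\label{distributed}

Let $f_1,\ldots,f_m:\R^d\to\R$ be convex and let $T_1,\ldots,T_m$ be firmly nonexpansive. In this section, $\Sol\ne\emptyset$ is the set of minimizers of $f:=\sum_{j=1}^mf_j$ over $\bigcap_{j=1}^m\fix(T_j)$. The distributed method of \cite[Section 5]{PNC-26} is
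\begin{equation}\label{dfdsm}
\xv_{n+1}=\frac1m\sum_{j=1}^m\big(T_j\xv_n-\alpha_n\gv_{n,j}\big),\qquad\gv_{n,j}\in\partial f_j(T_j\xv_{n-\tau_n^j}).
\end{equation}
The next result contains \cite[Theorem 5.8]{PNC-26}, where each summand in \eqref{dfdsm} is assumed to be bounded.

\begin{theorem}
Let \eqref{dfdsm} generate a bounded sequence $\{\xv_n\}_{n=0}^\infty$. Suppose that the delays $\tau_n^j\in\N_0$ are bounded, $0<\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$. Then $\dist(\xv_n,\Sol)\to0$. If $f$ is strictly convex, then the sequence converges to the unique solution.
\end{theorem}

\begin{proof}
Put $T:=\frac1m\sum_jT_j$ and $\gv_n:=\frac1m\sum_j\gv_{n,j}$, so that $\xv_{n+1}=T\xv_n-\alpha_n\gv_n$. By the convexity of $\|\cdot\|^2$, the operator $T$ is firmly nonexpansive. If $T\xv=\xv$ and $\zv\in\bigcap_j\fix(T_j)$, then \eqref{fne} gives
$$
\|\xv-\zv\|^2\le\frac1m\sum_{j=1}^m\|T_j\xv-\zv\|^2\le\|\xv-\zv\|^2-\frac1m\sum_{j=1}^m\|\xv-T_j\xv\|^2.
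$$
Hence $\fix(T)=\bigcap_j\fix(T_j)$.

The vectors $\gv_{n,j}$ are bounded by Fact \ref{F:bdd}, so Lemma \ref{L:feas} applies. It shows that $\xv_{n+1}-\xv_n\to0$ and that each $T_j$ fixes every cluster point, whence $\xv_n-T_j\xv_n\to0$. As the delays are bounded, $\xv_{n+1}-T_j\xv_{n-\tau_n^j}\to0$. Facts \ref{F:bdd} and \ref{F:move} now give $\gv_{n,j}\in\partial_{e_{n,j}}f_j(\xv_{n+1})$ with $e_{n,j}\to0$. Averaging over $j$ yields \eqref{form} for the objective $f/m$, with $e_n=\frac1m\sum_je_{n,j}$. We conclude by Lemma \ref{L:opt}, and the strictly convex case follows as in Corollary \ref{cor}.
\end{proof}

\section{Conclusions}\label{conclusion}

First, the cluster points of a bounded FDSM sequence are feasible for a reason unrelated to the delays: the iteration is a vanishing perturbation of $\xv\mapsto T\xv$.

Second, once this is known, a bounded delay is a vanishing subgradient error, and the classical argument for the subgradient method shows that every cluster point is optimal.

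Third, the same two lemmas cover the inexact and distributed methods.

\end{document}
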